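# The Sparsity Limit of Diffusion Index Prediction Intervals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction intervals for diffusion index forecasts require the variance $\Gamma=B^\top\Sigma_eB$ of the factor estimation error. For tensor data with $d$ entries and $T$ periods, Chen, Han and Yu (2025) estimate $\Gamma$ by thresholding. They require the $\ell_q$ row sparsity $c_0$ of $\Sigma_e$ to be $o(\min\{s_r,\sqrt{T/\log d}\}^{1-q})$, where $s_r$ is the weakest signal. We show that the true boundary is of order
$$c^*=\min\{n,\sqrt{T\log T}\}^{1-q},$$
where $n$ is the number of entries over which the loadings are spread; in their setting $n\gtrsim s_r^2$. If $c_0/c^*\to0$, a new estimator gives intervals of oracle length. It needs eighth moments, mixing and accurate loading estimates, but no further restriction on $d$. If $c_0/c^*\to\infty$ and $\log n=o(\sqrt T/\log T)$, every uniformly valid interval must allow for the largest admissible $\Gamma$ in some nearly white designs. This holds even for Gaussian data with known loadings. When $n\gtrsim T$ and $c_0$ is not too small relative to $\log n$, we also find the minimax rate. For exact sparsity and $c_0\le\sqrt T$, it is $c_0/\sqrt{T\log c_0}$.

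## 1 Introduction

A diffusion index forecast (Stock and Watson, 2002) is uncertain partly because its factors are estimated. Bai and Ng (2006) showed how to include this uncertainty in a prediction interval, and Chen, Han and Yu (2025), henceforth CHY, extended the analysis to Canonical Polyadic (CP) tensor factor models. The interval involves $\Gamma=B^\top\Sigma_eB$, the idiosyncratic variance in the directions used to extract the factors. This quantity is hard to estimate because the residuals are orthogonal to exactly those directions.

Tensor data make the problem pressing. A shock to one trade flow may be shared by many others, and weak factors make factor uncertainty the leading term of the interval. CHY assume that $\Sigma_e$ has $\ell_q$ row sparsity $c_0$, and they threshold the residual covariance matrix. Their Corollary 3.1 gives consistency when
$$c_0\left(\sqrt{\log d/T}+s_r^{-1}\right)^{1-q}\to0.\tag{1}$$
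For dense loadings, they note that $s_r$ can be replaced by $\sqrt d$. Their argument estimates all of $\Sigma_e$, although the interval needs only an $r\times r$ matrix.

In this paper, we determine how far (1) can be relaxed. The signal $s_r$ can be replaced by $n\gtrsim s_r^2$, and $\sqrt{T/\log d}$ can be replaced by $\sqrt{T\log T}$. The estimator that achieves this uses the small residual covariances that thresholding discards. Provided that $\log n=o(\sqrt T/\log T)$, no procedure can improve the order of this boundary. Beyond it, many weak correlations can imitate a small increase in factor strength. This happens even when the rows of $\Sigma_e$ are absolutely summable and almost all their entries are zero.

Our work relates to three lines of research. The first concerns inference on factors under cross-sectional dependence. Gonçalves and Perron (2020) use thresholding with $o(\min\{\sqrt d,\sqrt{T/\log d}\})$ nonzero entries per row. Fresoli, Poncela and Ruiz (2024) use adaptive thresholding, and Kim (2022) uses kernel weights based on a distance between units. These papers give sufficient conditions. We are not aware of an earlier matching lower bound for $\Gamma$.

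The second concerns sparse covariance matrices (Bickel and Levina, 2008; Fan, Liao and Mincheva, 2013). Cai and Zhou (2012) show that the thresholding rate is optimal in spectral norm in high dimensions, so our improvement cannot come from a better spectral-norm bound. Fan, Rigollet and Wang (2015) find thresholding optimal for quadratic and row-norm functionals. It is not optimal for $\Gamma$.

The third line is the closest in method. It concerns the null mean of independent Gaussian observations of which a few are shifted (Cai and Jin, 2010; Carpentier et al., 2021; Kotekal and Gao, 2024). If the residual sample covariances were independent Gaussians with a common variance, the rate of Kotekal and Gao would predict our rate for $q=0$. Carpentier et al. use Chebyshev polynomials for the one-sided problem. Pairing polynomial estimation with moment matching goes back to Lepski, Nemirovski and Spokoiny (1999); see also Cai and Low (2011). We borrow these ideas. Here, however, the $d^2$ statistics come from only $dT$ observations, and their law is unknown. Our main new tools are a dimension-free comparison of two mixtures of Gaussian covariance models (Lemma B.4) and a dimension-free variance bound for non-Gaussian, serially dependent data.

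Section 2 presents the model and the estimator. Section 3 gives the upper bound, the lower bound and their consequences for prediction intervals. Section 4 contains an example, and Section 5 concludes. The proofs are in the Appendix.

### 1.1 Notation and Preliminaries

We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The symbols $\lesssim$ and $\asymp$ compare sequences up to constants. Scalar functions act on matrices entry by entry. Total variation distance is denoted by TV, and $[x]$ is the point mass at $x$.

Limits are taken as $T\to\infty$. The number of factors $r$ and the exponent $q\in[0,1)$ are fixed. The quantities $d$, $n$ and $c_0\ge3$ may depend on $T$. With the convention $0^0=0$, the covariance class of CHY is
$$\mathcal U(q,c_0,M)=\Big\{\Sigma:\ \max_j\sigma_{jj}<M,\ \ \max_j\sum_l|\sigma_{jl}|^q\le c_0\Big\}.$$
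Throughout,
$$c^*=\min\{n,\sqrt{T\log T}\}^{1-q},\qquad \kappa=\min\{c_0T^{q/2},\sqrt T\},\qquad L=\log\kappa,\qquad \rho_T=\frac{c_0}{(TL)^{(1-q)/2}}.$$

## 2 Model and Estimation

Consider one-step forecasting in the model
$$y_{t+1}=\beta_0^\top w_t+\beta_1^\top f_t+\epsilon_{t+1},\qquad \mathcal X_t=\sum_{i=1}^rs_if_{it}\,a_{i1}\otimes\cdots\otimes a_{iK}+\mathcal E_t,$$
where $\|a_{ik}\|_2=1$, $\mathbb Ef_{it}^2=1$ and $s_1\ge\dots\ge s_r>0$. After vectorization,
$$x_t=ASf_t+e_t\in\mathbb R^d,\qquad S=\operatorname{diag}(s_1,\dots,s_r),\qquad \Sigma_e=\mathbb Ee_te_t^\top.$$
Let $A_k=(a_{1k},\dots,a_{rk})$. The $i$th column of $B$ is the Kronecker product over $k$ of the $i$th columns of $A_k(A_k^\top A_k)^{-1}$. Hence $B^\top A=I_r$.

The target is $y_{T+1|T}=\beta_0^\top w_T+\beta_1^\top f_T$. Let $z$ be the $1-\alpha/2$ normal quantile. Given an estimate $G$ of $\Gamma=B^\top\Sigma_eB$, the interval of CHY is
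$$I(G)=\hat y_{T+1|T}\pm z\hat\sigma(G),\qquad \hat\sigma^2(G)=\hat\sigma_\beta^2+\hat\beta_1^\top\hat S^{-1}G\hat S^{-1}\hat\beta_1.$$
The nonnegative term $\hat\sigma_\beta^2=O_p(1/T)$ accounts for the regression coefficients. We call $I(\Gamma)$ the oracle interval.

To motivate the estimator, take one factor with loading $d^{-1/2}(1,\dots,1)^\top$, and suppose that all rows of $\Sigma_e$ have the same sum. The residual covariances are then $\sigma_{jl}-\Gamma/d$. Thus $\Gamma$ appears as a small common shift in the entries where $\sigma_{jl}=0$. We recover it with a function that is nearly linear at zero and uniformly small elsewhere. Fix a bandwidth $h>0$.

**Step 1.** From the periods $t\le T_0=\lfloor T/2\rfloor$, compute $\hat A$ and $\hat B$ with $\hat B^\top\hat A=I_r$. The CC-ISO estimator of Chen, Han and Yu (2024) has this property.

**Step 2.** Let $\ell=\lfloor T^{1/3}\rfloor$, and let $N$ be the largest odd integer with $4N\ell\le T$. Compute
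$$u_t=(I_d-\hat A\hat B^\top)x_t,\qquad Y_i=\frac1\ell\sum_{t=T_0+(2i-1)\ell+1}^{T_0+2i\ell}u_tu_t^\top,\quad i=1,\dots,N.$$

**Step 3.** Define the rescaled Chebyshev polynomial
$$g(x)=h\sin\Big(N\arcsin\frac{x}{Nh}\Big)=\sum_{p=1}^Ng_px^p.$$

**Step 4.** With $\circ$ denoting the entrywise product, set
$$U_p(Y)=\binom Np^{-1}\sum_{i_1<\dots<i_p}Y_{i_1}\circ\cdots\circ Y_{i_p},\qquad \hat\Gamma_h=-\hat B^\top\Big(\sum_{p=1}^Ng_pU_p(Y)\Big)\hat B.$$

The usual recursion for elementary symmetric polynomials computes all the $U_p(Y)$ in $O(d^2N^2)$ arithmetic operations.

## 3 Asymptotic Properties

### 3.1 Estimation of the Factor Variance

**Assumption 3.1.** For a constant $C_1$:

(i) $(f_t,e_t)$ is strictly stationary, $\mathbb Ee_t=0$ and $\mathbb Ef_te_t^\top=0$. For all unit vectors $u$ and $v$, $\mathbb E|u^\top e_t|^8+\mathbb E|v^\top f_t|^8\le C_1$.

(ii) The mixing coefficients of $(f_t,e_t)$ satisfy $\sum_{j\ge0}\alpha_{\rm mix}(j)^{1/4}\le C_1$ and $T\beta_{\rm mix}(\ell)\to0$.

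(iii) $\|A\|_2,\|B\|_2\le C_1$ and $\|B\|_{\max}\le C_1n^{-1/2}$.

(iv) $\Sigma_e\in\mathcal U(q,c_0,M)$.

(v) $\|\hat A-A\|_2+\|\hat B-B\|_2=O_p(\psi)$, where $(1+s_1)\psi\to0$.

Part (i) is weaker than the exponential tails in CHY. Part (ii) permits polynomial decay, but it adds a $\beta$-mixing condition that CHY do not impose. Part (iii) defines $n$. Dense loadings give $n=d$. When the matrices $A_k^\top A_k$ are well conditioned, the bounded loadings of CHY's Assumption 3.5(i) allow $n\asymp s_r^2$. Part (v) is a high-level condition. CHY's Assumption 3.4(vi) requires $(s_1+\sqrt T)\psi\to0$ for the CC-ISO rate $\psi$, which is stronger.

**Theorem 3.1.** *Suppose Assumption 3.1 holds. There is $C_*\ge1$, depending only on $C_1$ and $r$, such that for $(T\log T)^{-1/2}\le h\le1$,*
$$\|\hat\Gamma_h-\Gamma\|_2=O_p\Big(c_0h^{1-q}+h\exp\frac{C_*}{Th^2}+\frac1{nh}+\psi\Big).\tag{2}$$
*In particular:*

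*(i) If $c_0=o(c^*)$, then $\hat\Gamma_h$ is consistent for $h=(c_0c^*)^{-1/(2-2q)}$.*

*(ii) If $n\gtrsim TL/\kappa$ and $\psi=O(T^{-1/2})$, then $\|\hat\Gamma_h-\Gamma\|_2=O_p(\rho_T)$ for $h^2=2C_*/(TL)$.*

The dimension $d$ enters (2) only through the loading error. The condition on $n$ in (ii) holds whenever $n\gtrsim T$.

### 3.2 Lower Bound

For the lower bound, we use a simple submodel $\mathcal G_T$. There is one factor, and its loading is known. The mode-$k$ loading has $n_k$ entries equal to $n_k^{-1/2}$ and all others zero. Thus $A=B=a$, where $a$ has $n=\prod_kn_k$ entries equal to $n^{-1/2}$. We observe $(x_t,y_t)_{t=1}^T$ from
$$x_t=sf_ta+e_t,\qquad y_{t+1}=\beta f_t+\epsilon_{t+1}.$$
The variables $f_t\sim N(0,1)$, $e_t\sim N(0,\Sigma_e)$ and $\epsilon_t\sim N(0,\sigma^2)$ are independent of each other and over time.

Fix $C_0>1$ and any sequence $\bar s\to\infty$. The unknown parameters satisfy $s\in[\bar s,2\bar s]$, $\beta\in[1/2,1]$, $\sigma^2\in[1,2]$ and
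$$\Sigma_e\in\mathcal U(q,c_0,C_0),\qquad \tfrac12I\preceq\Sigma_e\preceq C_0I,\qquad \max_j\sum_l|\sigma_{jl}|\le20C_0.\tag{3}$$
Assumption 3.1 holds uniformly on $\mathcal G_T$ with $\psi=0$. Strong factors correspond to $\bar s^2=n=d$.

**Assumption 3.2.** $n/\sqrt{T\log T}\to\infty$ and $\log n=o(\kappa/\log\kappa)$.

The first condition is within a logarithmic factor of the requirement $s_r^2/\sqrt T\to\infty$ implied by CHY's Assumption 3.4(vi). If $n$ is polynomial in $T$, the second is automatic for $q>0$. For $q=0$ it then holds whenever $c_0\ge(\log T)^2$.

**Theorem 3.2.** *Under Assumption 3.2, there is $c>0$, depending only on $C_0$, such that*
$$\liminf_{T\to\infty}\ \inf_{\tilde\Gamma}\ \sup_{\mathcal G_T}\ \mathbb P\big(|\tilde\Gamma-\Gamma|\ge c\min\{\rho_T,1\}\big)\ge\frac12,$$
*where the infimum is over all estimators.*

**Corollary 3.1.** *(i) If Assumption 3.2 holds and $n\gtrsim TL/\kappa$, the minimax rate in probability for $\Gamma$ over $\mathcal G_T$ is $\min\{\rho_T,1\}$.*

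*(ii) If $n/\sqrt{T\log T}\to\infty$ and $\log n=o(\sqrt T/\log T)$, then $\Gamma$ has a uniformly consistent estimator over $\mathcal G_T$ if and only if*
$$c_0=o\big((T\log T)^{(1-q)/2}\big).$$

**Remark 3.1.** The obstruction in Theorem 3.2 is statistical. Suppose $q=0$ and $c_0<n/2$. Two matrices in the class cannot differ by a nonzero multiple of $aa^\top$, so $\Gamma$ is identified. The last condition in (3) shows that absolute summability, the classical form of weak cross-sectional dependence, does not remove the obstruction.

### 3.3 Inference for the Diffusion Index Model

An interval need not be built from an estimate of $\Gamma$, so intervals require their own lower bound. In $\mathcal G_T$, let
$$W=2z\beta\sqrt\Gamma/s.$$
This is the first-order length of the oracle interval when $\bar s^2=o(T)$, that is, when factor uncertainty dominates. Call intervals $I_T$ *uniformly valid* if
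$$\liminf_{T\to\infty}\inf_{\mathcal G_T}\mathbb P(y_{T+1|T}\in I_T)\ge1-\alpha.$$

**Theorem 3.3.** *(i) Suppose Assumption 3.1 holds, $\lambda_{\min}(\Gamma)$ is bounded away from zero, and $c_0=o(c^*)$. With $h$ as in Theorem 3.1(i), $|I(\hat\Gamma_h)|=(1+o_p(1))|I(\Gamma)|$. If the oracle studentized forecast error is asymptotically $N(0,1)$, as in CHY's Theorem 3.4, the coverage of $I(\hat\Gamma_h)$ tends to $1-\alpha$.*

*(ii) Suppose $c_0/c^*\to\infty$ and $\log n=o(\sqrt T/\log T)$. For any uniformly valid $I_T$, there is a sequence of models in $\mathcal G_T$ along which*
$$\|\Sigma_e-I\|_2\to0\qquad\text{and}\qquad\liminf_{T\to\infty}\frac{\mathbb E|I_T|}{W}\ge\sqrt{C_0}.$$

*(iii) Suppose $\liminf c_0/c^*>0$, $n/\sqrt{T\log T}\to\infty$ and $\log n=o(\sqrt T/\log T)$. Then the conclusion of (ii) holds with $\sqrt{C_0}$ replaced by some constant greater than one.*

**Remark 3.2.** In $\mathcal G_T$, the interval $I(C_0)$ uses only the prior bound $\Gamma\le C_0$. It contains the oracle interval and is at most $\sqrt{C_0/\Gamma}$ times as long. Part (ii) says that this whole factor is unavoidable in the worst case. Thus, when $\bar s^2=o(T)$, the problem changes from oracle performance below $c^*$ to no guaranteed gain over the prior bound above it.

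## 4 An Illustrative Example

Condition (1) is a real limitation of the thresholding estimator, even when the loading is known. Consider $\mathcal G_T$ with $s^2\lesssim n$. Use CHY's threshold $\lambda=C'(\sqrt{\log d/T}+1/s)\to0$, with $C'$ large.

Fix $0<\tau<C_0-1$ and let $b=\lceil4\tau/\lambda\rceil$, so that $b\to\infty$ and $b=o(n)$. Divide the loaded entries into groups of size $b$, leaving out fewer than $b$ entries. Let $\Sigma_e$ have unit diagonal, covariance $\tau/b$ within groups, and zeros elsewhere. Then (3) holds with $c_0\asymp\lambda^{-(1-q)}$, and $\Gamma\to1+\tau$.

Since the row sums are bounded, the residual covariance matrix differs from $\Sigma_e$ by $O(1/n)=o(\lambda)$ in each entry. By Bernstein's inequality and a union bound, its sample version has entrywise error at most $\lambda/4$ with probability tending to one. Every off-diagonal entry is then set to zero. The thresholding estimate of $\Gamma$ therefore converges to $1$, and it is inconsistent.

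For instance, take $q=0$, $d\asymp T$ and $s^2\asymp n\asymp d^{0.6}$. This estimator can fail at $c_0\asymp T^{0.3}$. By contrast, $\hat\Gamma_h$ is consistent whenever $c_0=o(\sqrt{T\log T})$, and no estimator is uniformly consistent outside that range.

## 5 Conclusion

Under the stated conditions, diffusion index intervals can adapt to unknown cross-sectional dependence up to row sparsity of order $\min\{n,\sqrt{T\log T}\}^{1-q}$, and no further. The boundary is reached by estimating the factor variance directly. We have not determined the minimax rate when $n=o(TL/\kappa)$ or when Assumption 3.2 fails. Data-driven bandwidth selection and finite-sample performance also remain to be studied.

## References

Bai, J. and Ng, S. (2006). Confidence intervals for diffusion index forecasts and inference for factor-augmented regressions. *Econometrica*, 74, 1133–1150.

Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. *Annals of Statistics*, 36, 2577–2604.

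Cai, T. T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. *Annals of Statistics*, 38, 100–145.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 39, 1012–1041.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Annals of Statistics*, 40, 2389–2420.

Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. *Annals of Statistics*, 49, 272–294.

Chen, B., Han, Y. and Yu, Q. (2024). Estimation and inference for CP tensor factor models. arXiv preprint.

Chen, B., Han, Y. and Yu, Q. (2025). Diffusion index forecasting with tensor data. arXiv:2511.02235.

Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. *Journal of the Royal Statistical Society B*, 75, 603–680.

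Fan, J., Rigollet, P. and Wang, W. (2015). Estimation of functionals of sparse covariance matrices. *Annals of Statistics*, 43, 2706–2737.

Fresoli, D., Poncela, P. and Ruiz, E. (2024). Dealing with idiosyncratic cross-correlation when constructing confidence regions for PC factors. arXiv:2407.06883.

Gonçalves, S. and Perron, B. (2020). Bootstrapping factor models with cross sectional dependence. *Journal of Econometrics*, 218, 476–495.

Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application*. Academic Press.

Kim, M. S. (2022). Robust inference for diffusion-index forecasts with cross-sectionally dependent data. *Journal of Business & Economic Statistics*, 40, 1153–1167.

Kotekal, S. and Gao, C. (2024). Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 113, 221–253.

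Stock, J. H. and Watson, M. W. (2002). Forecasting using principal components from a large number of predictors. *Journal of the American Statistical Association*, 97, 1167–1179.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 389–434.

Yu, B. (1994). Rates of convergence for empirical processes of stationary mixing sequences. *Annals of Probability*, 22, 94–116.

Zygmund, A. (1959). *Trigonometric Series*, Vol. II. Cambridge University Press.

## Appendix A: Proofs of Theorems

### Proof of Theorem 3.1

The first half of the sample and the $N$ blocks are separated by gaps of length $\ell$. Their joint law is therefore within total variation distance $N\beta_{\rm mix}(\ell)=o(1)$ of the product of their marginals (Yu, 1994, Corollary 2.7). We may work under that product law.

Let $D=(A-\hat A)S$ and $Q=I-\hat A\hat B^\top$. With probability tending to one,
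$$\|\hat A-A\|_2+\|\hat B-B\|_2+\|D\|_2\le1.$$
Condition on a first half for which this holds. Below, $C$ depends only on $C_1$ and $r$.

Since $Q\hat A=0$, we have $u_t=Q(e_t+Df_t)$. The $Y_i$ are i.i.d. with mean
$$R=Q\big(\Sigma_e+D\,\mathbb E[f_tf_t^\top]D^\top\big)Q^\top.$$
The matrix $\Delta=\Sigma_e-R$ has rank at most $3r$ and bounded spectral norm, so $\|\Delta\|_F\le C$. Since $\hat B^\top Q=0$,
$$\hat B^\top Y_i\hat B=0,\qquad \hat B^\top\Delta\hat B=\hat B^\top\Sigma_e\hat B=\Gamma+O(\|\hat B-B\|_2).\tag{4}$$
Also $Nh\to\infty$, so Lemma B.1 applies to all entries of $R$ and $\Delta$ for large $T$.

Fix an entry $(i,i')$ of $\hat\Gamma_h$, and let $v_j$ be the norm of the $j$th row of $\hat B$. For an ordered pair $\iota=(j,l)$, put $b_\iota=\hat B_{ji}\hat B_{li'}$ and $\bar b_\iota=v_jv_l$. Then $|b_\iota|\le\bar b_\iota$ and $\|v\|_2\le C$. Define
$$\mathcal B=\sum_\iota\bar b_\iota\min\{h,|\sigma_\iota|\}+\sum_\iota\bar b_\iota\min\{|\Delta_\iota|,\Delta_\iota^2/h\}.$$

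The symmetric matrix with entries $\min\{h,|\sigma_{jl}|\}$ has row sums at most $c_0h^{1-q}$. Hence the first sum is at most $Cc_0h^{1-q}$.

For the second sum, write $v\le v^0+v^1$, where $v^0$ and $v^1$ are the vectors of row norms of $B$ and $\hat B-B$. The terms with weight $v_j^0v_l^0\le C/n$ contribute at most $C\|\Delta\|_F^2/(nh)$. The other terms contribute at most $C\|v^1\|_2\|\Delta\|_F$. Therefore
$$\mathcal B\le C\big(c_0h^{1-q}+(nh)^{-1}+\|\hat B-B\|_2\big).\tag{5}$$

*Bias.* We have $\mathbb E\hat\Gamma_h=-\hat B^\top g(R)\hat B$. Since $g$ is odd, Lemma B.1 gives
$$|-g(R_\iota)-\Delta_\iota|=|g(\Delta_\iota-\sigma_\iota)-\Delta_\iota|\le7\min\{h,|\sigma_\iota|\}+49\min\{|\Delta_\iota|,\Delta_\iota^2/h\}.$$
The bias relative to $(\hat B^\top\Delta\hat B)_{ii'}$ is thus at most $49\mathcal B$.

*Variance.* Expanding each product around $R$ gives
$$\sum_{p=1}^Ng_pU_p(Y)=g(R)+\sum_{p=1}^N\frac{g^{(p)}(R)}{p!}\circ U_p(Y-R).$$
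Centered products over different sets of blocks are uncorrelated. With $V_{\iota\iota'}=\operatorname{Cov}(Y_{1,\iota},Y_{1,\iota'})$, the variance of the chosen entry is therefore $\sum_{p=1}^N\mathcal V_p$, where
$$\mathcal V_p=\frac{1}{(p!)^2\binom Np}\sum_{\iota,\iota'}b_\iota b_{\iota'}g^{(p)}(R_\iota)g^{(p)}(R_{\iota'})V_{\iota\iota'}^p.$$

For $p\ge2$, Lemma B.2 gives $\sum\bar b_\iota\bar b_{\iota'}|V_{\iota\iota'}|^p\le(C/\ell)^p$. Using $p!\binom Np\ge(N/e)^p$, Lemma B.1 and $N\ell\asymp T$, we obtain
$$\sum_{p\ge2}\mathcal V_p\le h^2\sum_{p\ge2}\frac1{p!}\Big(\frac{C}{Th^2}\Big)^p\le h^2e^{C/(Th^2)}.$$

For $p=1$, the first identity in (4) allows us to replace $g'$ by $g'-1$. The Cauchy–Schwarz inequality and the same two lemmas give
$$\mathcal V_1\le\frac{C}{N\ell}\sum_\iota\bar b_\iota(g'(R_\iota)-1)^2\le\frac CT\sum_\iota\bar b_\iota\min\{1,R_\iota^2/h^2\}\le\frac{C\mathcal B}{Th}.$$
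The last step uses $R=\Sigma_e-\Delta$ and $\min\{1,x^2\}\le\min\{1,|x|,x^2\}$. Furthermore,
$$\frac{\mathcal B}{Th}\le\mathcal B^2+h^2(Th^2)^{-2}\le\mathcal B^2+2h^2e^{1/(Th^2)}.$$
Chebyshev's inequality, together with (4) and (5), proves (2).

*Part (i).* Here $c_0h^{1-q}=(c_0/c^*)^{1/2}\to0$, so $h\to0$. Also $h\min\{n,\sqrt{T\log T}\}\to\infty$. The second term of (2) is $O(h)$ when $Th^2\ge1$, and it is at most $T^{-1/2+o(1)}$ otherwise. All four terms vanish.

*Part (ii).* The first three terms of (2) have orders $\rho_T$, $\sqrt{\kappa/(TL)}$ and $\sqrt{TL}/n$. The claim follows because $\rho_T\ge\kappa/\sqrt{TL}\ge T^{-1/2}$. ∎

### Proof of Theorem 3.2

Take $\tau$, $\Pi_0$ and $\Pi_1$ from Lemma B.5, with $\bar\tau=(C_0-1)/2$. Define two priors on $\mathcal G_T$:
$$\begin{aligned}
H_0:&\quad\Sigma_e\sim\Pi_0,\quad s^2=\bar s^2+\tau,\quad\beta=\bar s/s,\quad\sigma^2=2-\beta^2;\\
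H_1:&\quad\Sigma_e\sim\Pi_1,\quad s=\bar s,\quad\beta=1,\quad\sigma^2=1.
\end{aligned}\tag{6}$$
Let $\Omega=\Sigma_e+\tau aa^\top$ under $H_0$ and $\Omega=\Sigma_e$ under $H_1$. In both cases, given $\Omega$, the pairs $(x_t,y_{t+1})$ are i.i.d. centered Gaussian with
$$\operatorname{Var}(x_t)=\bar s^2aa^\top+\Omega,\qquad\operatorname{Cov}(x_t,y_{t+1})=\bar sa,\qquad\operatorname{Var}(y_{t+1})=2.$$
The data can therefore be generated from $T$ draws of $N(0,\Omega)$ by the same randomization under both hypotheses. By Lemma B.5, their marginal laws satisfy $\operatorname{TV}(\bar{\mathbb P}_0,\bar{\mathbb P}_1)\to0$.

Under $H_i$, we have $\Gamma=1+i\tau+o(\tau)$ uniformly. Whenever $|\tilde\Gamma-\Gamma|<\tau/3$, comparing $\tilde\Gamma$ with $1+\tau/2$ identifies the hypothesis. The two error probabilities of any test sum to at least $1-o(1)$. Since $\tau\gtrsim\min\{\rho_T,1\}$, the theorem follows. ∎

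### Proof of Corollary 3.1

For (i), combine Theorems 3.1(ii) and 3.2, using a constant estimator when $\rho_T>1$.

In (ii), sufficiency is Theorem 3.1(i). If the condition fails, then $c_0\gtrsim(T\log T)^{(1-q)/2}$ along a subsequence. Along it, $\kappa=\sqrt T$ eventually and $\rho_T\gtrsim1$, so Theorem 3.2 applies. ∎

### Proof of Theorem 3.3

For (i), Theorem 3.1 gives $(1-o_p(1))\Gamma\preceq\hat\Gamma_h\preceq(1+o_p(1))\Gamma$. Hence $\hat\sigma(\hat\Gamma_h)=(1+o_p(1))\hat\sigma(\Gamma)$, and Slutsky's lemma applies.

For (ii) and (iii), first suppose that priors with the properties in Lemma B.5 exist for a fixed $\tau\in(0,C_0-1)$. Use the construction (6). Under $H_1$, the target is $f_T$. Given $\Sigma_e$ and the data, it is Gaussian with variance
$$(1+\bar s^2a^\top\Sigma_e^{-1}a)^{-1}\ge v_T^2,\qquad v_T=(1-o(1))\sqrt{1+\tau}/\bar s,$$
where $v_T$ is deterministic.

Let $\Phi$ be the standard normal distribution function and $\Psi=2\Phi-1$. The conditional coverage of $I_T$ is at most $\Psi(|I_T|/(2v_T))$. Since $\Psi$ is bounded and concave on $[0,\infty)$,
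$$1-\alpha-o(1)\le\bar{\mathbb E}_1\Psi\Big(\frac{|I_T|}{2v_T}\Big)=\bar{\mathbb E}_0\Psi\Big(\frac{|I_T|}{2v_T}\Big)+o(1)\le\Psi\Big(\frac{\bar{\mathbb E}_0|I_T|}{2v_T}\Big)+o(1).$$
Thus $\bar{\mathbb E}_0|I_T|\ge(2z-o(1))v_T$. Under $H_0$, both $\|\Sigma_e-I\|_2\to0$ and $W=(2z+o(1))/\bar s$ hold uniformly. Some sequence of these models therefore satisfies
$$\liminf\mathbb E|I_T|/W\ge\sqrt{1+\tau}.$$

It remains to supply the priors. In (iii), $\kappa=\sqrt T$ eventually, Assumption 3.2 holds, and $\liminf\rho_T>0$. Lemma B.5 gives the priors for any sufficiently small fixed $\tau$.

In (ii), fix any $\tau\in(0,C_0-1)$ and distinguish two cases.

* For those $T$ with $c_0\ge(C_0+1)n^{1-q}$, both $I$ and $I+\tau aa^\top$ satisfy (3). Take point masses at these matrices.
* Along the remaining $T$, the condition $c_0/c^*\to\infty$ forces $n/\sqrt{T\log T}\to\infty$, $\kappa=\sqrt T$ eventually, and $\rho_T\to\infty$. Lemma B.5 applies with $\bar\tau=\tau$.

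Letting $\tau\uparrow C_0-1$ along a diagonal sequence completes the proof. ∎

## Appendix B: Lemmas and Proofs

**Lemma B.1.** *For $|x|,|x'|\le Nh/2$ and $0\le p\le N$, we have $|g^{(p)}(x)|\le h(7/h)^p$. Moreover,*
$$|g(x)-g(x')|\le7\min\{h,|x-x'|\},$$
$$|g'(x)-1|\le49\min\{1,|x|/h\},\qquad|g(x)-x|\le49\min\{|x|,x^2/h\}.$$

*Proof.* The case $p=0$ is immediate. On the complex disc $|\zeta|\le3/4$, the derivative of $\arcsin$ has modulus at most 2. Hence
$$|\sin(N\arcsin\zeta)|\le e^{2N|\operatorname{Im}\zeta|}.$$
Apply Cauchy's estimate on a circle of radius $p/(4N)$ about a point of $[-1/2,1/2]$. It bounds the $p$th derivative by $p!(4N/p)^pe^{p/2}\le(7N)^p$. Rescaling gives the first claim. The others follow from the cases $p\le2$, together with $g(0)=0$ and $g'(0)=1$. ∎

**Lemma B.2.** *In the setting of the proof of Theorem 3.1,*
$$\max_{\iota,\iota'}|V_{\iota\iota'}|\le C/\ell,\qquad\sum_{\iota,\iota'}\bar b_\iota\bar b_{\iota'}V_{\iota\iota'}^2\le C/\ell^2.$$

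*Proof.* With $Q$ and $D$ fixed, each block has the law of a stretch of the stationary process $u_t=Q(e_t+Df_t)$. Its unit projections have bounded eighth moments.

We use Davydov's inequality (Hall and Heyde, 1980, Corollary A.2). For variables separated by $t$ periods, it states that
$$|\operatorname{Cov}(Z,Z')|\le8\alpha_{\rm mix}(t)^{1/2}\|Z\|_{L^4}\|Z'\|_{L^4}.$$
Summing over lags proves the first bound.

For the second, let $X_t\in\mathbb R^{d^2}$ have entries $\sqrt{v_jv_l}\,(u_{jt}u_{lt}-R_{jl})$. Primes will denote an independent copy of the whole process. Put $H=(\sum_jv_ju_{j0}u'_{j0})^2$. Conditioning on $u_0'$ and using Minkowski's inequality gives
$$\mathbb EH^4\le C\,\mathbb E\Big(\sum_jv_j^2(u'_{j0})^2\Big)^4\le C\|v\|_2^8\le C.$$
Since $\langle X_0,X_0'\rangle=H-\mathbb E[H|u_0]-\mathbb E[H|u_0']+\mathbb EH$, its $L^4$ norm is bounded.

Now apply Davydov's inequality conditionally on the primed process, followed by Hölder's inequality:
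$$\|\mathbb EX_0X_t^\top\|_F^2=\mathbb E\big[\langle X_0,X_0'\rangle\langle X_t,X_t'\rangle\big]\le C\alpha_{\rm mix}(|t|)^{1/2}.$$
Consequently,
$$\Big(\sum_{\iota,\iota'}\bar b_\iota\bar b_{\iota'}V_{\iota\iota'}^2\Big)^{1/2}=\Big\|\operatorname{Var}\Big(\frac1\ell\sum_{t=1}^\ell X_t\Big)\Big\|_F\le\frac C\ell\sum_{t\ge0}\alpha_{\rm mix}(t)^{1/4}\le\frac C\ell.\qquad∎$$

The remaining three lemmas construct the priors. In them, $h$ is a scale parameter of the construction.

**Lemma B.3.** *For every integer $m\ge1$ and every $h>0$, there are probability measures $\nu_0,\nu_1$ on $[-10mh,10mh]$ such that $\int x\,d\nu_0=0$, $\int|x|\,d\nu_i\le8h$, and*
$$\int P\,d(\nu_1-\nu_0)=hP'(0)$$
*for every polynomial $P$ of degree at most $m$.*

*Proof.* M. Riesz's interpolation formula (Zygmund, 1959, Chapter X, §3) states that every trigonometric polynomial $G$ of degree at most $2m$ satisfies
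$$G'(0)=\sum_{j=1}^{2m}\frac{(-1)^{j+1}}{8m\sin^2(\theta_j/2)}\big(G(\theta_j)-G(-\theta_j)\big),\qquad\theta_j=\frac{(2j-1)\pi}{4m}.$$
Apply it to
$$G(\theta)=\frac{\sin((m+1/2)\theta)}{(2m+1)\sin(\theta/2)}\,P(10mh\sin\theta).$$
The first factor is even, has degree $m$, and equals one at zero. Using $\sin(\theta/2)\ge\theta/\pi$ on $[0,\pi]$, we obtain
$$hP'(0)=\sum_{j=1}^{2m}\gamma_j\big(P(x_j)-P(-x_j)\big),$$
where
$$|\gamma_j|\le0.4(2j-1)^{-3},\qquad0<x_j=10mh\sin\theta_j\le8h(2j-1).$$
Thus $2\sum|\gamma_j|<1$ and $2\sum|\gamma_j|x_j<8h$.

Let $\nu_0$ put mass $|\gamma_j|$ at each of $\pm x_j$ and the remaining mass at zero. Let $\nu_1=\nu_0+\sum_j\gamma_j([x_j]-[-x_j])$. These measures have the stated properties. ∎

From now on, $\iota=(j,l)$ ranges over pairs with $1\le j<l\le n$. The matrix $F_\iota$ has ones in positions $(j,l)$ and $(l,j)$ and zeros elsewhere. We write $\varphi_\Omega$ for the density of $T$ independent $N(0,\Omega)$ vectors.

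**Lemma B.4.** *Let $\Omega\succeq I_n/2$, $m\ge1$, $\delta^2\le1/700$ and $\xi_\iota\in[-\delta,\delta]$. Let $\Lambda$ be a finite signed measure on $[-\delta,\delta]$ that annihilates polynomials of degree at most $m$. Suppose that*
$$\Big|\int(x-v)^p\Lambda(dx)\Big|\le\omega(4\delta)^p\qquad\text{for all }p>m,\ |v|\le\delta.$$
*Then*
$$\Big\|\sum_\iota\int\varphi_{\Omega+(x-\xi_\iota)F_\iota}\,\Lambda(dx)\Big\|_{L^1}^2\le4(n\omega)^2\exp(-m+350T\delta^2).$$

*Proof.* Put $\Theta=\Omega^{-1}=(\theta_{jl})$, so that $\|\Theta\|_2\le2$. For $|\zeta|,|\zeta'|\le2\delta$, Gaussian integration gives
$$\int\frac{\varphi_{\Omega+\zeta F_\iota}\,\varphi_{\Omega+\zeta'F_{\iota'}}}{\varphi_\Omega}=\det(I-\zeta\zeta'\Theta F_\iota\Theta F_{\iota'})^{-T/2}.\tag{7}$$
The integral converges because $4\delta<1$.

For $\iota=(j,l)$ and $\iota'=(j',l')$, let $\chi=\theta_{jj'}\theta_{ll'}$ and $\chi'=\theta_{jl'}\theta_{lj'}$. The matrix $\Theta F_\iota\Theta F_{\iota'}$ has rank at most two. A $2\times2$ calculation shows that its possibly nonzero eigenvalues are $\chi+\chi'\pm2\sqrt{\chi\chi'}$.

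Its spectral radius $\varrho_{\iota\iota'}$ is therefore at most $2(|\chi|+|\chi'|)$. It is also at most $\|\Theta\|_2^2\le4$. It follows that
$$\sum_{\iota'}\varrho_{\iota\iota'}^2\le8\sum_{j'}\theta_{jj'}^2\sum_{l'}\theta_{ll'}^2\le128,\qquad\text{and so}\qquad\sum_{\iota'}\varrho_{\iota\iota'}^p\le8\cdot4^p\quad(p\ge2).\tag{8}$$

Expand (7) in powers of $\zeta\zeta'$. The series converges uniformly. Since there are at most two nonzero eigenvalues, its $p$th coefficient has modulus at most $\binom{T+p-1}{p}\varrho_{\iota\iota'}^p$.

By Cauchy–Schwarz, any function $G$ satisfies $\|G\|_{L^1}^2\le\int G^2/\varphi_\Omega$. Apply this to the sum in the statement and expand the square. Terms of order $p\le m$ vanish upon integration against $\Lambda$. By (8), the rest are bounded by
$$\binom n2\,8\omega^2\sum_{p>m}\binom{T+p-1}{p}(64\delta^2)^p\le4(n\omega)^2e^{-m}(1-64e\delta^2)^{-T}.$$
Finally, use $(1-x)^{-1}\le e^{2x}$ for $0\le x\le1/2$ and $128e<350$. ∎

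**Lemma B.5.** *Suppose Assumption 3.2 holds. Fix $\bar\tau\in(0,C_0-1)$ and let $\tau=\min\{10^{-5}\rho_T,\bar\tau\}$. For large $T$, there are priors $\Pi_0,\Pi_1$ on matrices satisfying (3) such that*
$$\|\Sigma-I-i\tau aa^\top\|_2=o(\tau)\quad\text{uniformly under }\Pi_i,\quad i=0,1,$$
*and*
$$\operatorname{TV}\Big(\int\varphi_{\Sigma+\tau aa^\top}\,\Pi_0(d\Sigma),\ \int\varphi_\Sigma\,\Pi_1(d\Sigma)\Big)\to0.$$

*Proof.* Entries outside the support of $a$ can be taken to be independent standard normals, so assume $d=n$.

*Step 1: Construction.* Set
$$m=\lceil8L\rceil,\qquad\delta=\sqrt{\frac{m}{700T}},\qquad h=\frac{\delta}{11m},\qquad\mu=\frac\tau n,\qquad\omega=\frac{\mu}{\mu+h}.$$
Then $h\asymp(TL)^{-1/2}$, $h\ge1/(900\sqrt{TL})$ and $\kappa\lesssim\tau/h\lesssim\kappa\sqrt L$. Also $(1-\omega)\mu=\omega h$, so $n\omega\le\tau/h$. Assumption 3.2 implies
$$\kappa\to\infty,\qquad\omega\le\mu/h\to0,\qquad\frac{\tau}{\delta\log n}\to\infty.\tag{9}$$

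Let $\nu_0,\nu_1$ be as in Lemma B.3, and let $\mathsf U$ be the uniform law on $[0,\mu]$. Define
$$\pi_0=(1-\omega)[\mu]+\omega(\nu_0*\mathsf U),\qquad\pi_1=(1-\omega)[0]+\omega(\nu_1*\mathsf U).$$
For large $T$, both are supported in $[-\delta,\delta]$. Put $\Lambda=\pi_1-\pi_0$. For every polynomial $P$ of degree at most $m$,
$$\int P\,d\Lambda=(1-\omega)\big(P(0)-P(\mu)\big)+\frac{\omega h}{\mu}\int_0^\mu P'(v)\,dv=0.$$
For $p\ge2$ and $|v|\le\delta$,
$$\Big|\int(x-v)^p\Lambda(dx)\Big|\le\omega hp(2\delta)^{p-1}+2\omega(2\delta)^p\le\omega(4\delta)^p.$$
Thus $\Lambda$ satisfies the conditions of Lemma B.4.

For $u\in[0,1]$, draw the $\xi_\iota$ independently from $\pi_u=(1-u)\pi_0+u\pi_1$, and set
$$\Omega(\xi)=(1+\mu)I+\sum_\iota\xi_\iota F_\iota.$$
The candidate error covariance is $\Sigma=\Omega(\xi)-\tau aa^\top$ when $u=0$, and $\Sigma=\Omega(\xi)$ when $u=1$.

*Step 2: Eigenvalues.* Every $\pi_u$ has mean $(1-\omega/2)\mu$, so
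$$\|\mathbb E\Omega(\xi)-I-\tau aa^\top\|_2\le\omega\tau/2.$$
The centered summands $(\xi_\iota-\mathbb E\xi_\iota)F_\iota$ have norm at most $2\delta$. We also have $\mathbb E\xi_\iota^2\le\delta\,\mathbb E|\xi_\iota|\le10\delta\omega h$ and $\sum_\iota F_\iota^2=(n-1)I$. Their matrix variance is therefore at most $10\delta\tau$.

The matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) gives, for $0<\eta\le1$,
$$\mathbb P\big(\|\Omega(\xi)-\mathbb E\Omega(\xi)\|_2>\eta\tau\big)\le2n\exp\Big(-\frac{\eta^2\tau^2/2}{10\delta\tau+2\delta\eta\tau/3}\Big)\le2n\exp\Big(-\frac{\eta^2\tau}{22\delta}\Big).$$
Take $\eta^2=88\delta\log n/\tau$, which tends to zero by (9). For each $u$, with probability at least $1-2n^{-3}$,
$$\|\Omega(\xi)-I-\tau aa^\top\|_2\le(\eta+\omega)\tau=o(\tau).\tag{10}$$
This gives the required approximation and the eigenvalue bounds in (3). It also gives $\Omega(\xi)\succeq I/2$.

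*Step 3: Sparsity.* At either endpoint, the diagonal entries of $\Sigma$ lie in $[1,1+\mu]$. Each off-diagonal entry is set to zero with probability $1-\omega$. Otherwise it is drawn from a law on $[-\delta,\delta]$ with mean absolute value at most $9h$.

Let $p\in\{q,1\}$. By Jensen's inequality, $\sum_{l\ne j}|\sigma_{jl}|^p$ has mean at most $9\tau h^{p-1}$. Its terms are independent and bounded by $\delta h^{p-1}$. Chernoff's bound and (9) give
$$\mathbb P\Big(\max_j\sum_{l\ne j}|\sigma_{jl}|^p>18\tau h^{p-1}\Big)\le ne^{-3\tau/\delta}\to0.$$
For $p=1$, this yields the absolute row-sum bound in (3). For $p=q$, we have $18\tau h^{q-1}\le18\cdot900\cdot10^{-5}c_0<c_0/3$. The diagonal contributes at most $2\le2c_0/3$, so the $\ell_q$ constraint holds too.

Thus (3) and (10) hold with probability tending to one at both endpoints. Let $\Pi_i$ be the law of $\Sigma$ at $u=i$, conditional on these two events.

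*Step 4: Total variation.* When $\Omega$ is not positive definite, define $\varphi_\Omega=\varphi_I$. Let $\bar\varphi_u=\mathbb E_u\varphi_{\Omega(\xi)}$. This is a polynomial in $u$, and
$$\frac{d}{du}\bar\varphi_u=\mathbb E_u\sum_\iota\int\varphi_{\Omega(\xi)+(x-\xi_\iota)F_\iota}\,\Lambda(dx).$$
On the event (10), Lemma B.4 bounds the $L^1$ norm of the sum by $2n\omega e^{-m/4}$. Outside that event, the norm is at most $n^2$. Integrating over $u$ yields
$$\|\bar\varphi_1-\bar\varphi_0\|_{L^1}\le2n\omega e^{-m/4}+\frac2n\lesssim\frac{\sqrt L}{\kappa}+\frac1n\to0.$$
The conditioning in Step 3 changes each mixture by $o(1)$ in total variation. This proves the lemma. ∎
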